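# Exact Sampling without Order in Generative Datalog with Stable Negation: A Tight Bound for Finitely Supported Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Datalog with stable negation does not need an ordered database, since a program can guess an order. Alviano, Lanzinger, Morak and Pieris combined this form of negation with random sampling, so that a program outputs a distribution over sets of stable models. We ask whether guessing still replaces an order in their language, and show that for exact sampling it does not.

We consider programs whose distributions have constant parameters and finite support, and whose samples are indexed by at most $r\ge2$ variables. On an ordered $n$-element set, such a program can output $n^r$ fair bits. On an unordered set, for non-decreasing polynomial-time computable $m$, some such program outputs $m(n)$ exactly fair bits on which all stable models agree if and only if $m(n)=O(\log^{r-1}n)$. The lower bound holds for every grounder whose error event has probability zero.

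For programs that flip only fair coins, we give a divisibility condition satisfied by every generated distribution on words. An effective form of the condition is sufficient for dyadic distributions with a polynomial-time distribution function.

## 1 Introduction

Order has long played a central role in the theory of query languages. Stratified Datalog expresses all polynomial-time queries on ordered databases, but cannot express the parity of an unordered set [1, 8]. Stable negation removes this dependence. A program can guess a linear order and compute with it, and so it captures NP, or coNP under cautious reasoning, on all databases [8, 16].

Generative Datalog, due to Bárány et al. [5], lets rule heads draw random values. Alviano et al. [2] increased its expressive power by adding stable negation. In their semantics, each configuration of random values yields a *set* of stable models. One might expect order to be dispensable here too, provided that the result does not depend on the guessed order. The following task shows the difficulty.

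**Example 1.1 (Patch Schedules).** An administrator must patch $n$ interchangeable routers, one per night. Each night an attack occurs with probability $1/2$, independently. We want one stable model per schedule, and all of them should agree on which nights are attacked. Schedules are easy to guess, and we can flip $n$ coins with

$$\mathrm{Node}(x)\to\mathrm{Attack}(x,\mathsf{Flip}\langle0.5\rangle[x]).$$

But these coins belong to routers, so different schedules see different attacked nights. If the database ordered the routers, the coin of the $i$-th router could serve night $i$ in every schedule. Without such an order, we shall see that no program using fixed, finitely supported distributions solves the task for large $n$. ∎

The usual obstacles do not explain this. The desired set of stable models is invariant under all permutations of the routers, its probabilities are dyadic, and a program may flip any polynomial number of coins. The obstacle is arithmetic.

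**Our Contributions.** Call a program *finitely supported* if its distributions have constant parameters and finite support. All example programs of [2] are of this kind. The *width* of a program is the largest number of variables that index a sample.

In Section 3, we show that on an unordered $n$-element set, a finitely supported program of width $r\ge1$ has only $O(\log^r n)$ mutually independent, permutation-invariant events of probability $1/2$. For infinitely many $n$ the bound is $O(\log^{r-1}n)$. Counting samples, the only earlier bound that we know of, gives $O(n^r)$.

In Section 4, we match this bound. For every $r\ge2$, fair coins and width $r$ suffice for $\Theta(\log^{r-1}n)$ exactly fair bits on all sufficiently large sets. Width therefore gives a strict hierarchy, already for outputs of polylogarithmic length. Exactness matters here: width two suffices for $n$ bits with error $2^{-n/3}$, or with conditioning.

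In Section 5, we turn to arbitrary distributions on words, for programs that flip only fair coins. We give a necessary divisibility condition, and prove that it is sufficient under explicit effectiveness assumptions. This determines the polynomial-time dyadic biases for which $n$ independent bits can be generated.

Related work is reviewed in Appendix A, and the remaining appendices contain all proofs.

## 2 Preliminaries

Logarithms have base two unless indicated. Polynomial time means time polynomial in $n$, and $n\ge2$ throughout.

**Programs.** We follow [2]. A program $\Pi$ is a finite set of safe rules with negation whose heads may contain *$\Delta$-terms* $\delta\langle\bar a\rangle[\bar t]$. Here $\delta\langle\bar a\rangle$ is a discrete distribution with parameters $\bar a$, and $\bar t$ is the *event signature*. A rule with head $\bot$ is a constraint. A *sample* is a ground instance of a $\Delta$-term of $\Pi$.

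A rule $B\to R(\dots,\delta\langle\bar a\rangle[\bar t],\dots)$ is translated into

$$B\to\mathrm{Active}^\delta(\bar a,\bar t),\qquad B,\ \mathrm{Result}^\delta(\bar a,\bar t,y)\to R(\dots,y,\dots),$$

and similarly for several $\Delta$-terms. Let $\Sigma$ consist of the translated rules and the facts of the input database $D$.

A *choice* is a partial map from samples to constants. We identify it with the rules $\mathrm{Active}^\delta(\bar a,\bar t)\to\mathrm{Result}^\delta(\bar a,\bar t,o)$, where $o$ is the chosen value. For a total choice $\omega$, let $M(\omega)$ be the set of stable models of $\Sigma\cup\omega$.

**Definition 2.1 (Program Classes).** A program is *finitely supported* if each of its $\Delta$-terms has constant parameters and a distribution with finite support. It is *fair* if this distribution is always $\mathsf{Flip}\langle0.5\rangle$, the uniform distribution on $\{0,1\}$. Its *width* is the largest number of variables in an event signature. ∎

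**Grounders.** A *grounder* $G$ is a monotone map from choices to sets of ground instances of $\Sigma$. A choice $\kappa$ is *terminal* if it is defined on every sample whose Active atom is a head in $G(\kappa)$. For terminal $\kappa$, the set of stable models of $\kappa\cup G(\kappa)$ is required to be $M(\omega)$ for every total $\omega\supseteq\kappa$.

The *possible outcomes* are the programs $\kappa\cup G(\kappa)$, where $\kappa$ is a minimal terminal choice whose values have positive probability. The probability of a finite outcome is the product of the probabilities of these values. The remaining mass belongs to the *error event*. The *simple grounder* keeps the ground rules whose positive bodies are derivable from $\Sigma\cup\kappa$ when negative literals are ignored.

By an *event* we mean a family $\mathcal E$ of sets of instances. Its probability relative to $G$ is the total probability of the finite outcomes whose set of stable models is in $\mathcal E$.

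For finitely supported $\Pi$, let $K$ be the finite set of constants that occur in $\Pi$ or in the supports of its distributions. Let $S$ be the set of samples over $\mathrm{dom}(D)\cup K$. Let $\Omega$ be the finite product space in which each sample of $S$ independently receives a value from its support.

**Lemma 2.2.** *Let $\Pi$ be finitely supported.*

1. *All total extensions of $\omega\in\Omega$ give the same set of stable models, which we denote by $M(\omega)$.*
2. *The simple grounder has error probability zero.*
3. *Relative to any grounder with error probability zero, every event $\mathcal E$ has probability $\Pr_{\omega\in\Omega}[M(\omega)\in\mathcal E]$.*

From now on, probabilities refer to any such grounder.

**Permutation Groups.** Let $V$ have $n$ elements. For $H\le\mathrm{Sym}(V)$, let $o_r(H)$ be the number of orbits of $H$ on $V^r$. For a prime $p$, let $v_p$ be the exponent of $p$ in $n!$, and let $s_p$ be the sum of the base-$p$ digits of $n$. Legendre's formula states that $v_p=(n-s_p)/(p-1)$.

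Let $P_p$ be a Sylow $p$-subgroup of $\mathrm{Sym}(V)$, that is, a subgroup of order $p^{v_p}$. These subgroups are conjugate, and every $p$-subgroup lies in one of them. Put

$$\beta_r(n)=\min\{o_r(P_p): p\text{ an odd prime}\}.$$

## 3 Fair Bits without Order

Our input is the database $D_n=\{\mathrm{Node}(a):a\in V\}$, where $V$ is a set of $n$ constants outside $K$. An event is *generic* if it is closed under all permutations of $V$. Having a stable model is a generic event, and so is the brave or cautious truth of a Boolean query that mentions no element of $V$.

A *length function* is a polynomially bounded, polynomial-time computable function $m:\mathbb N\to\mathbb N$. A *word distribution* $\mu$ is a sequence of distributions $\mu_n$ on $\{0,1\}^{m(n)}$, for some length function $m$.

**Definition 3.1 (Generation).** Let Less be a binary predicate, and let Out have arity $k$, with $m(n)\le n^k$. An instance *spells* $w\in\{0,1\}^{m(n)}$ if Less is a strict linear order on $V$ and, for all $i\le m(n)$, the lexicographically $i$-th tuple of $V^k$ is in Out exactly when $w_i=1$.

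A program *generates* $\mu$ if, for all sufficiently large $n$ and all $w$, the following event has probability $\mu_n(w)$ on $D_n$: there is a stable model, and every stable model spells $w$. If each $\mu_n$ is uniform, the program *generates $m(n)$ fair bits*. ∎

Different stable models may use different orders. The lower bound below concerns generic events, so it does not depend on this particular encoding.

**An Informal Argument.** Let $n=3^h$, and place $V$ at the leaves of a complete ternary tree. Cyclic rotations at the inner nodes generate $P_3$. Every orbit of this group on $\Omega$ has size one or a multiple of three. For a fair program, a generic event of probability $2^{-m}$ consists of a power of two many choices, and must therefore contain a fixed choice.

Fixed choices are scarce, because $P_3$ has only $2h+1$ orbits on pairs. At width two, this leaves room for only $2^{O(h)}$ disjoint events of probability $2^{-m}$. The general count of orbits is as follows.

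**Lemma 3.2.** *If $p$ is prime and $H\le\mathrm{Sym}(V)$ has order $p^{v_p-j}$, then*

$$o_r(H)\le\prod_{i=0}^{r-1}\bigl(s_p+(p-1)(j+i\log_p n)\bigr).$$

*In particular, $o_r(P_p)=O(s_p\log^{r-1}n)$ for fixed $p$ and $r\ge1$.*

The argument extends to arbitrary real probabilities if the prime is chosen to suit the program.

**Theorem 3.3.** *Let $\Pi$ be a finitely supported program of width at most $r$, where $r\ge1$, and let $0<\theta<1$. There are a prime $p$ and a constant $C$ with the following property. If $m$ generic events on $D_n$ are mutually independent and each has probability $\theta$, then*

$$m\le C\,o_r(P_p).$$

*Thus $m=O(\log^r n)$, and $m=O(\log^{r-1}n)$ when $n$ is a power of $p$. If $\Pi$ is fair and $\theta=1/2$, then every odd prime works with the same $C$, so $m\le C\beta_r(n)$.*

This settles Example 1.1: apply the theorem to the $n$ events "night $i$ is attacked in every stable model".

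**Scope of the Bound.** The proof applies to any databases that are invariant under $\mathrm{Sym}(V)$ and whose other constants come from a fixed finite set. These include the complete networks with one infected router, as in the running example of [2].

Some restriction on distributions is necessary. A distribution that takes two database constants as parameters, and returns 1 exactly when the first is smaller, simply supplies an order.

## 4 A Matching Construction

We first separate the programming from the combinatorics.

**Lemma 4.1.** *Fix a length function $m$ and a finite relational vocabulary of arity at most $r$. Let $f$ be an isomorphism-invariant, polynomial-time function that, given a structure with $n$ elements, either rejects or returns a word of length $m(n)$.*

*There is a fair program of width at most $r$ that draws a uniformly random structure $\chi$ on $V$ and behaves as follows. If $f$ rejects $\chi$, there is no stable model. Otherwise there is one stable model for each linear order on $V$, and each spells $f(\chi)$.*

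We must therefore divide the structures on $V$ into isomorphism-closed classes of prescribed sizes. Structures without non-trivial automorphisms come in packets of $n!$. They will supply almost all of each class, while symmetric structures will supply the remainder modulo $n!$.

**Ordering Most Structures.** We need an event that orders $V$, is very likely, and can be counted exactly. Fix $k\ge1$, and let $N=n^k$ and $d=\lfloor N/2\rfloor$. View a $2k$-ary relation as an $N\times N$ matrix $A$ over $\mathbb F_2$, and let $\mathbf1$ be the all-ones vector.

Call $A$ *good* if $\mathbf1,A\mathbf1,\dots,A^d\mathbf1$ are linearly independent and the vectors

$$\rho_A(x)=\bigl((A\mathbf1)_x,\dots,(A^d\mathbf1)_x\bigr),\qquad x\in V^k,$$

are pairwise distinct. A good matrix orders the elements $a\in V$ by the lexicographic order of $\rho_A(a,\dots,a)$.

**Lemma 4.2.** *The number $g$ of good matrices is computable in polynomial time and divisible by $n!$. For large $n$, we have $g\ge(1-2^{-N/3})2^{N^2}$.*

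Take $k=1$, and read one further coin per element in the order given by $A$. By Lemma 4.1, this gives $n$ bits within total variation distance $2^{-n/3}$ of uniform, at width two. If we reject the matrices that are not good, and condition on having a stable model, the bits are exactly fair. By Theorem 3.3, conditioning therefore strictly increases the power of finitely supported programs.

**Symmetric Structures.** Let $p$ be an odd prime. A *$p$-forest* is a sequence of complete $p$-ary trees whose leaves are the elements of $V$, with a cyclic order on the children of each inner node. We represent it by three binary relations on $V$:

- $\mathrm{Before}(x,y)$ holds if $x$ is in an earlier tree than $y$.
- $\mathrm{Odd}(x,y)$ holds if $x\ne y$ are in the same tree and their lowest common ancestor has odd height.
- $\mathrm{Next}(x,y)$ holds if $x\ne y$ are in the same tree and, at that ancestor, the child above $y$ cyclically succeeds the child above $x$.

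Identify $V$ with $\{1,\dots,n\}$. Let $F_{p,0}$ have as many trees of height $h$ as the coefficient of $p^h$ in the base-$p$ expansion of $n$. List the trees by decreasing height, and number the leaves from left to right. This forest has $s_p$ trees and $(n-s_p)/(p-1)=v_p$ inner nodes.

For $j<v_p$, obtain $F_{p,j+1}$ from $F_{p,j}$ by replacing the first tree of positive height with its $p$ subtrees. Let $H_{p,j}$ be the automorphism group of the relations that represent $F_{p,j}$.

**Lemma 4.3.** *Fix $r\ge2$. Let $p$ be an odd prime, and let $0\le j\le v_p$.*

1. *$H_{p,j}$ has order $p^{v_p-j}$, and its orbits on $V^r$ can be listed in polynomial time.*
2. *In polynomial time one can test whether three binary relations on $V$ are isomorphic to $F_{p,j}$, and find an isomorphism if they are.*
3. *$o_r(H_{p,j})\ge\log^{r-1}n$. If $j<v_p$, then also $o_r(H_{p,j})\ge\max\{p,j+1\}^{r-1}$.*

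Each orbit on $V^r$ can store a bit without disturbing the automorphisms. We use these bits to record the output word to which a symmetric structure belongs.

**Exact Balancing.** A word distribution is *tractable* if there is a length function $\ell\ge m$, its *precision*, such that all probabilities $\mu_n(w)$ are multiples of $2^{-\ell(n)}$ and $\sum_{w'\le w}\mu_n(w')$ is computable exactly in polynomial time. Here words are ordered lexicographically. On ordered databases, fair programs generate every tractable distribution by inverting this function.

When $\mu_n$ has dyadic probabilities, $p$ is an odd prime and $j\ge0$, put

$$T_{p,j}=\{w: p^{j+1}\text{ does not divide the numerator of }\mu_n(w)\}.$$

Words of probability zero belong to none of these sets.

**Definition 4.4 (Coding).** A *coding* of $\mu$ is a pair of polynomial-time maps $\mathrm{enc}$ and $\mathrm{dec}$ on binary strings. Both also receive $n$, an odd prime $p\le n$ and $j<v_p$. They must satisfy $\mathrm{dec}(\mathrm{enc}(w))=w$ for all $w\in T_{p,j}$. The *length* of the coding at $(n,p,j)$ is the maximum of $|\mathrm{enc}(w)|$ over these words. ∎

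**Proposition 4.5.** *Let $k\ge1$ and $r\ge2k$. Let $\mu$ be tractable with precision $o(n^k)$. Suppose that $\mu$ has a coding of length at most $C\,o_r(H_{p,j})$, for a constant $C$ and all large $n$. Then a fair program of width at most $r$ generates $\mu$.*

Together with Theorem 3.3, this gives our main result.

**Theorem 4.6.** *Let $r\ge2$, and let $m$ be a length function.*

1. *Some fair program of width at most $r$ generates $m(n)$ fair bits if and only if $m(n)=O(\beta_r(n))$. Moreover, $\log^{r-1}n\le\beta_r(n)=O(\log^r n)$.*
2. *If $m$ is non-decreasing, then some finitely supported program of width at most $r$ generates $m(n)$ fair bits if and only if $m(n)=O(\log^{r-1}n)$.*

Thus fair coins at width $r+1$ generate $\lfloor\log n\rfloor^r$ fair bits, which no finitely supported program of width $r$ can do.

## 5 General Word Distributions

The limitation is not one of entropy. What matters is how many probabilities fail to be divisible by small prime powers. Put $\lambda=p(j+1)\log n$.

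**Definition 5.1 (Thin Distributions).** A word distribution with dyadic probabilities is *thin* if there is a constant $c$ such that $|T_{p,j}|\le2^{\lambda^c}$ for all large $n$, all odd primes $p$ and all $j\ge0$. It is *effectively thin* if, for some constant $c$, it has a coding of length at most $\lambda^c$ for all large $n$. ∎

**Theorem 5.2.** *Let $\mu$ be a word distribution with dyadic probabilities.*

1. *If a fair program generates $\mu$, then $\mu$ is thin.*
2. *If $\mu$ is tractable and effectively thin, then a fair program generates $\mu$.*

For independent bits the two conditions meet.

**Corollary 5.3.** *Let $\theta_n\in(0,1)$ be dyadic numbers whose binary expansions are computable in polynomial time. The following are equivalent.*

1. *A fair program generates $n$ independent bits of bias $\theta_n$.*
2. *For some $\varepsilon>0$ and all large $n$, every odd prime $p\le n^\varepsilon$ divides the numerator of $\theta_n(1-\theta_n)$.*

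For example, rounding $1/2$ down to a multiple of $n!/2^{2n^2}$ gives a bias within $2^{-n}$ of $1/2$ for which $n$ independent bits can be generated.

Finally, order may matter even for the single event of having a stable model. Let $\mathrm{Mod_3E}$ be the class of languages for which membership means that a nondeterministic $2^{O(|x|)}$-time machine has a number of accepting paths not divisible by three. The inclusion in the next statement is an exponential-time consequence of $\mathrm{Mod_3P}\subseteq\mathrm{P^{NP}}$.

**Proposition 5.4.** *Unless $\mathrm{Mod_3E}\subseteq\mathrm{EXP^{NP}}$, there is a fair program on ordered $n$-element sets whose probability of having a stable model is not matched, for all large $n$, by any fair program on $D_n$.*

## 6 Conclusions

For exact sampling by finitely supported programs of width $r\ge2$, removing the order reduces the attainable non-decreasing number of fair bits from $\Theta(n^r)$ to $\Theta(\log^{r-1}n)$. Unrestricted stable negation does not recover the loss, and neither does any grounder with error probability zero.

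Our lower bounds do not cover distributions with infinite support, and it would be interesting to know which of them remove the obstruction. We also leave open whether "effectively thin" can be weakened to "thin" in Theorem 5.2(2).

## References

1. S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases.* Addison-Wesley, 1995.
2. M. Alviano, M. Lanzinger, M. Morak, A. Pieris. Generative Datalog with stable negation. *PODS*, 2023. arXiv:2206.12247.
3. M. F. Atiyah, I. G. Macdonald. *Introduction to Commutative Algebra.* Addison-Wesley, 1969.
4. L. Babai, P. Erdős, S. M. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
5. V. Bárány, B. ten Cate, B. Kimelfeld, D. Olteanu, Z. Vagena. Declarative probabilistic programming with Datalog. *ACM Trans. Database Syst.*, 2017.
6. A. Castañeda, S. Rajsbaum. New combinatorial topology bounds for renaming: the upper bound. *J. ACM*, 2012.
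7. F. G. Cozman, D. D. Mauá. On the semantics and complexity of probabilistic logic programs. *J. Artif. Intell. Res.*, 2017.
8. E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Comput. Surv.*, 2001.
9. K. Eickmeyer, M. Grohe. Randomisation and derandomisation in descriptive complexity theory. *Log. Methods Comput. Sci.*, 2011. arXiv:1107.3430.
10. E. Fischer. The Specker–Blatter theorem does not hold for quaternary relations. *J. Combin. Theory Ser. A*, 2003.
11. C. Godsil. Controllable subsets in graphs. *Ann. Comb.*, 2012.
12. L. Hella, P. G. Kolaitis, K. Luosto. Almost everywhere equivalence of logics in finite model theory. *Bull. Symb. Log.*, 1996.
13. L. A. Levin. Average case complete problems. *SIAM J. Comput.*, 1986.
14. V. Lifschitz, H. Turner. Splitting a logic program. *ICLP*, 1994.
15. R. L. Rivest, J. Vuillemin. On recognizing graph properties from adjacency matrices. *Theoret. Comput. Sci.*, 1976.
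16. J. S. Schlipf. The expressive powers of the logic programming semantics. *J. Comput. Syst. Sci.*, 1995.
17. F. Weitkämper. An asymptotic analysis of probabilistic logic programming, with implications for expressing projective families of distributions. arXiv:2102.08777, 2021.
18. F. Weitkämper. The generalised distribution semantics and projective families of distributions. arXiv:2211.06751, 2022.

## A Related Work

Alviano et al. [2] define the language, give it a chase procedure, and identify best grounders for positive and stratified programs. They do not study which distributions it can express. The following work is closest to ours.

- **Randomised logics.** Eickmeyer and Grohe [9] capture BPP on unordered structures by drawing an order from random relations with high probability. Ordering almost all structures is an older idea [4, 12]. Our results concern what remains when no error is allowed.
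- **Probabilistic logic programs.** Cozman and Mauá [7] study the complexity of inference, including under stable models. Weitkämper [17, 18] studies which projective families of distributions can be expressed. The device of selecting an order at random, and giving the unlikely failures to one default outcome, appears in [18]. We use it in Proposition 4.5.
- **Counting orbits modulo a prime.** This technique is classical, as is the description of Sylow subgroups of symmetric groups by trees. Rivest and Vuillemin [15] use the technique for decision trees. Fischer [10] uses tree-like structures for modular counting in finite model theory. Castañeda and Rajsbaum [6] use coprime binomial coefficients to construct symmetry-breaking protocols, in a spirit similar to our balancing step.

The vectors $A^i\mathbf1$ form the familiar walk matrix [11]. Tractability is an exact, dyadic version of Levin's condition on distributions [13]. To our knowledge, the polylogarithmic bound, the matching construction and the thinness criterion are new.

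## B Section 2: Preliminaries

### Proof of Lemma 2.2

Let $\kappa$ be any choice whose values on $S$ lie in $K$. By safety and induction, every atom derivable from $\Sigma\cup\kappa$ while ignoring negation has all its constants in $\mathrm{dom}(D)\cup K$. Rules for samples outside $S$ thus never apply, which proves (1).

Now let $G$ be any grounder. Suppose that two minimal terminal choices $\kappa,\kappa'$ agree on their common domain. By monotonicity, an Active head of $G(\kappa\cap\kappa')$ is a head of both $G(\kappa)$ and $G(\kappa')$. So $\kappa\cap\kappa'$ is terminal, and minimality gives $\kappa=\kappa'$.

Draw a total choice $\omega$ by sampling all samples independently. For distinct finite outcomes $\kappa\cup G(\kappa)$, the sets $\{\omega\supseteq\kappa\}$ are disjoint by the previous paragraph. Each has the probability of its outcome, and on it $M(\omega)$ is the set of stable models of that outcome. If the error probability is zero, these sets have total measure one. This proves (3).

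For the simple grounder, the first paragraph shows that every $\omega\in\Omega$ is terminal and that $G(\omega)$ is finite. Hence $\omega$ contains a minimal terminal choice with a finite outcome. The disjoint sets above then have total measure one, which proves (2). ∎

## C Section 3: Fair Bits without Order

### Proof of Lemma 3.2

Let $H$ have $t$ orbits on $V$, of sizes $n_1,\dots,n_t$. These sizes are powers of $p$, and $|H|$ divides $\prod_i n_i!$. Legendre's formula gives

$$\frac{n-s_p}{p-1}-j\ \le\ \sum_i\frac{n_i-1}{p-1}=\frac{n-t}{p-1}.$$

Thus $t\le s_p+(p-1)j$.

The stabiliser of an $i$-tuple has index at most $n^i$ in $H$. Applying the last bound to this stabiliser shows that it has at most $s_p+(p-1)(j+i\log_p n)$ orbits on $V$. Each orbit of $H$ on $V^i$ therefore extends to at most this many orbits on $V^{i+1}$, and the product bound follows.

The final assertion uses $s_p\le(p-1)(1+\log_p n)$. ∎

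### Proof of Theorem 3.3

A permutation $\pi$ of $V$ acts on samples, and on $\Omega$ by $(\pi\omega)(\pi\alpha)=\omega(\alpha)$. It preserves $D_n$ and fixes every constant of $K$. Consequently,

$$\Pr(\pi\omega)=\Pr(\omega)\qquad\text{and}\qquad M(\pi\omega)=\pi M(\omega).$$

So for a generic event $\mathcal E$, the set $\Omega_{\mathcal E}=\{\omega\in\Omega:M(\omega)\in\mathcal E\}$ is invariant under $\mathrm{Sym}(V)$.

**Lemma C.1.** *There is a constant $C$, depending only on $\Pi$ and $r$, such that every $H\le\mathrm{Sym}(V)$ fixes at most $2^{C\,o_r(H)}$ elements of $\Omega$.*

*Proof.* Choose a $\Delta$-term, replace some of its variables by constants of $K$, and let the others range over $V$. The resulting set of samples is an equivariant image of $V^r$, so it has at most $o_r(H)$ orbits. A bounded number of these sets cover $S$. A fixed choice is constant on each orbit and takes its values in $K$. ∎

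Let $R$ be the subring of $\mathbb R$ generated by $\theta$, $\theta^{-1}$, $(1-\theta)^{-1}$ and the finitely many point probabilities of the distributions in $\Pi$. A field that is finitely generated as a ring is finite [3, Chapter 7, Exercise 6]. Factoring $R$ by a maximal ideal therefore gives a homomorphism $\varphi$ onto a finite field. Let $p$ be its characteristic.

The $m$ events and their complements have $2^m$ pairwise disjoint intersections. Each such intersection $\mathcal E$ is generic and has probability $\theta^a(1-\theta)^{m-a}$ for some $a$. This number is a unit of $R$. Split $\Omega_{\mathcal E}$ into $P_p$-orbits $O$, with representatives $\omega_O$. Then

$$0\ne\varphi(\Pr\mathcal E)=\sum_O|O|\,\varphi(\Pr(\omega_O)).$$

Each $|O|$ is a power of $p$, so some orbit is a singleton. Thus $P_p$ fixes at least $2^m$ choices, and Lemma C.1 gives $m\le C\,o_r(P_p)$. The asymptotic bounds follow from Lemma 3.2, with $s_p=1$ when $n$ is a power of $p$.

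If $\Pi$ is fair and $\theta=1/2$, then $R=\mathbb Z[1/2]$, which maps onto $\mathbb F_p$ for every odd prime $p$. ∎

## D Section 4: A Matching Construction

### Proof of Lemma 4.1

For the $i$-th relation of the vocabulary, of arity $a$, use the rule

$$\mathrm{Node}(x_1),\dots,\mathrm{Node}(x_a)\to\mathrm{Coin}_i(\bar x,\mathsf{Flip}\langle0.5\rangle[i,\bar x]).$$

The tuples that receive value 1 form a uniformly random structure $\chi$. Add the rules

$$\begin{aligned}
&\mathrm{Node}(x)\to\mathrm{Eq}(x,x),\\
&\mathrm{Node}(x),\mathrm{Node}(y),\neg\mathrm{Eq}(x,y),\neg\mathrm{Less}(y,x)\to\mathrm{Less}(x,y),\\
&\mathrm{Less}(x,y),\mathrm{Less}(y,z),\neg\mathrm{Less}(x,z)\to\bot.
\end{aligned}$$

The second rule orients each pair, and the third enforces transitivity. For each choice, the stable models so far correspond bijectively to the linear orders on $V$.

Stratified Datalog expresses every polynomial-time query on ordered databases [1, 8]. We can thus add stratified rules, with fresh head predicates and no $\Delta$-terms, that evaluate $f$ on $\chi$ with its elements numbered by Less. They write the word into Out, or derive an atom Reject. Add the constraint $\mathrm{Reject}\to\bot$.

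By the splitting theorem [14], stratified rules with fresh head predicates extend each stable model of the earlier rules in exactly one way. Since $f$ is isomorphism-invariant, the computed answer does not depend on Less. ∎

### Proof of Lemma 4.2

Let $X=V^k$. A map $\rho:X\to\mathbb F_2^d$ is the same as a list of vectors $y_1,\dots,y_d\in\mathbb F_2^X$. Put $y_0=\mathbf1$. The vectors $y_0,\dots,y_d$ are linearly independent exactly when the image of $\rho$ affinely spans $\mathbb F_2^d$. In that case, the equations $Ay_i=y_{i+1}$, for $0\le i<d$, have exactly $2^{N(N-d)}$ solutions $A$.

Let $\gamma_i$ count the injective maps $X\to\mathbb F_2^i$ whose image affinely spans. Then $g=2^{N(N-d)}\gamma_d$. Classifying all injective maps by their affine span gives

$$\prod_{a=0}^{N-1}(2^i-a)=\sum_{e=0}^{i}2^{i-e}\binom ie_{2}\gamma_e,$$

where $\binom ie_2$ is the Gaussian binomial coefficient. This recurrence computes $\gamma_0,\dots,\gamma_d$ in polynomial time.

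The ratio $g/2^{N^2}=\gamma_d/2^{Nd}$ is the probability that a uniformly random $\rho$ is injective and affinely spanning. A union bound over pairs of points and over affine hyperplanes bounds the failure probability by

$$\binom N2 2^{-d}+2^{d+1-N},$$

which is at most $2^{-N/3}$ for large $N$.

Finally, permuting $V$ maps a good matrix to a good matrix, and carries the induced order along. So $\mathrm{Sym}(V)$ acts freely on the good matrices, and $n!$ divides $g$. ∎

### Proof of Lemma 4.3

A $p$-forest can be recovered from its three relations. Before gives the sequence of trees, and their sizes give their heights. Consider a node of height $h\ge1$. Join two distinct leaves below it when Odd shows that their lowest common ancestor has height of the opposite parity to $h$.

Leaves below different children are not joined. The leaves below one child form a connected graph: it is a single vertex, or it contains the complete multipartite graph on that child's subtrees. Thus the connected components are the children. Next gives their cyclic order, and we recurse.

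*Item (1).* By this reconstruction, the automorphisms of the relations are those of the forest. They preserve each tree. The group $W_h$ of a tree of height $h$ satisfies $W_0=1$ and $W_h=W_{h-1}^p\rtimes\mathbb Z_p$.

Hence $H_{p,j}$ is generated by one rotation for each inner node, and its order is $p$ to the number of inner nodes, namely $p^{v_p-j}$. Its orbits on $V^r$ are found by graph search using these generators.

*Item (2).* Run the reconstruction, and reject if a step fails or the sequence of heights is wrong. At each inner node, select any child as the first one and follow the cyclic order. This numbers the leaves. If the input is isomorphic to $F_{p,j}$, every such numbering is an isomorphism. Check whether the one obtained is.

*Item (3).* The forest has $t=s_p+j(p-1)\ge j+1$ trees. Let $h$ be their greatest height, and let $x$ be a leaf of a tree of that height. An automorphism that fixes $x$ fixes every ancestor of $x$, and therefore every child of such an ancestor. So the stabiliser of $x$ has at least $\tau=t+h(p-1)$ orbits on $V$. Considering the tuples that begin with $x$ gives $o_r(H_{p,j})\ge\tau^{r-1}$.

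Since $n\le tp^h$, we have $\tau\ge\log t+h\log p\ge\log n$. Also $\tau\ge t\ge j+1$. If $j<v_p$, then $h\ge1$, and so $\tau\ge p$. ∎

### Proof of Proposition 4.5

We may take $C$ to be a positive integer, and $n$ to be large. Put $N=n^k$, so that $m\le\ell\le N/3$. We use structures $\chi=(A,F,Z)$ with the following components:

- $A$ is a $2k$-ary relation, viewed as a matrix.
- $F$ is a triple of binary relations.
- $Z$ is a list of $C+3$ relations of arity $r$.

The pair $(F,Z)$ takes $b=3n^2+(C+3)n^r$ bits. We must assign exactly

$$q_w=2^{N^2+b}\mu_n(w)$$

structures to each word $w$. Each $q_w$ is a multiple of $2^b$, and $2^b>n\cdot n!$.

Let $w^*$ be the first word of positive probability, found by binary search. We shall assign exactly $q_w$ structures to each $w\ne w^*$, and give all other structures to $w^*$. The count for $w^*$ is then also correct.

**Step 1: Decomposing the targets.** For each odd prime $p\le n$, let $a_p(w)\in[0,p^{v_p})$ be the solution of

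$$a_p(w)\,\frac{n!}{p^{v_p}}\equiv q_w\pmod{p^{v_p}}.$$

Write it in base $p$ as $a_p(w)=\sum_{j<v_p}a_{p,j}(w)p^j$. If $a_{p,j}(w)\ne0$, then $p^{j+1}$ does not divide $q_w$, and hence $w\in T_{p,j}$.

Let $\sigma_w=\sum_p a_p(w)\,n!/p^{v_p}$, so that $0\le\sigma_w<n\cdot n!$. By construction, $\sigma_w\equiv q_w$ modulo $p^{v_p}$ for each odd prime $p\le n$. Both numbers are divisible by $2^{v_2}$. Therefore $n!$ divides $q_w-\sigma_w$.

This difference is non-negative: either $q_w=\sigma_w=0$, or $q_w\ge2^b>\sigma_w$. Divide it by $g$ with remainder. Since $n!$ divides $g$, we obtain integers $z_w\ge0$ and $0\le u_w<g/n!$ with

$$q_w=z_w\,g+u_w\,n!+\sum_p\sum_{j<v_p}a_{p,j}(w)\,\frac{n!}{p^{v_p-j}}.\tag{1}$$

All coefficients are computable from $w$ in polynomial time. The next three steps realise the three terms of (1) for every $w\ne w^*$.

**Step 2: Good matrices.** Put

$$\alpha_w=\Bigl\lfloor\frac1g\sum_{w'<w,\ w'\ne w^*}q_{w'}\Bigr\rfloor,\qquad J_w=[\alpha_w,\alpha_w+z_w),$$

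except that $J_{w^*}$ is empty. For $w\ne w^*$, the inequality $z_w\le q_w/g$ gives $\alpha_w+z_w\le\alpha_{w'}$ whenever $w<w'$. So the intervals are disjoint.

Moreover, $\mu_n(w^*)\ge2^{-\ell}\ge2^{-N/3}$. By Lemma 4.2,

$$\frac1g\sum_{w\ne w^*}q_w=2^b\,\frac{2^{N^2}(1-\mu_n(w^*))}{g}\le2^b.$$

Thus all the intervals lie in $[0,2^b)$.

If $A$ is good, read $(F,Z)$ in the order induced by $A$ as an integer $z\in[0,2^b)$. Assign $\chi$ to $w$ when $z\in J_w$. Each $z$ arises from exactly $g$ structures, so $w$ receives $z_wg$ structures.

This assignment is computable in polynomial time. The only candidate is the last word $w$ with $\alpha_w\le z$, and tractability lets us find it by binary search.

**Step 3: Linear orders.** Suppose that $A=0$, and that $F$ consists of a strict linear order and two empty relations. Read $Z$ in this order as a bit string. Assign $\chi$ to $w$ if the string consists of a number $e<u_w$ written with $N^2$ bits, then $w$, and then zeros.

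There is room for this, since $u_w<2^{N^2}$ and $N^2+m\le2n^r$. The word $w$ receives $u_w\,n!$ structures, and the test takes polynomial time.

**Step 4: Forests.** Let $p\le n$ be an odd prime, let $j<v_p$, and let $0\le e<a_{p,j}(w)$. By Step 1, $w\in T_{p,j}$. Form the string consisting of $e$ written with $\lceil\log n\rceil$ bits, then $\mathrm{enc}(w)$, and then a 1.

By Lemma 4.3(3), its length is at most $(C+3)\,o_r(H_{p,j})$. Pad it with zeros to that length. List the orbits of $H_{p,j}$ on $V^r$ by their least tuples. With one bit for each relation and orbit, the string defines a list $Z_{p,j,w,e}$ of $H_{p,j}$-invariant relations.

Assign to $w$ every structure isomorphic to

$$(0,\ F_{p,j},\ Z_{p,j,w,e}).\tag{2}$$

The automorphism group of (2) is exactly $H_{p,j}$. So its isomorphism class has $n!/p^{v_p-j}$ members.

These classes are pairwise distinct. The order $p^{v_p-j}>1$ of the automorphism group determines $p$ and $j$. For fixed $p$ and $j$, an isomorphism between two structures of the form (2) lies in $H_{p,j}$, and hence preserves the string. The string determines $e$ and $\mathrm{enc}(w)$, and therefore $w$. This realises the last term of (1).

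To recognise these structures, check that $A=0$ and try all pairs $(p,j)$. Use Lemma 4.3(2) to find an isomorphism from $F$ to $F_{p,j}$, and transport $Z$ along it. Check that the result is a union of orbits in each relation. If it is, it does not depend on the isomorphism chosen.

Parse the resulting string as a pair $(e,y)$, and compute $w=\mathrm{dec}(y)$. Check that $w\in\{0,1\}^m\setminus\{w^*\}$, that $e<a_{p,j}(w)$, and that $\mathrm{enc}(w)=y$. All of this takes polynomial time.

**Step 5: Conclusion.** The three kinds of structures are disjoint. The zero matrix is not good, and the forests of Step 4 have non-trivial automorphisms, whereas linear orders do not. By (1), every $w\ne w^*$ receives exactly $q_w$ structures.

The resulting function is isomorphism-invariant and computable in polynomial time. Lemma 4.1 turns it into the required program. ∎

### Proof of Theorem 4.6

The group $H_{p,0}$ is a Sylow $p$-subgroup. Lemma 4.3(3) therefore gives $\beta_r(n)\ge\log^{r-1}n$, and Lemma 3.2 with $p=3$ gives $\beta_r(n)=O(\log^r n)$.

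*Necessity.* Suppose that $\Pi$ generates $m(n)$ fair bits. For $i\le m(n)$, consider the event that there is a stable model and all stable models spell one word whose $i$-th bit is 1. For large $n$, these events are generic, mutually independent and of probability $1/2$.

If $\Pi$ is fair, Theorem 3.3 gives $m(n)=O(\beta_r(n))$. If $\Pi$ is finitely supported and $m$ is non-decreasing, let $p$ be the prime of that theorem. Then

$$m(n)\le m\bigl(p^{\lceil\log_p n\rceil}\bigr)=O(\log^{r-1}n).$$

*Sufficiency.* In both items, $m(n)=O(\beta_r(n))$. The uniform distribution is tractable with precision $m(n)=o(n)$. Each $H_{p,j}$ lies in a Sylow $p$-subgroup, so $o_r(H_{p,j})\ge\beta_r(n)$. Apply Proposition 4.5 with $k=1$ and the identity coding. ∎

## E Section 5: General Word Distributions

### Proof of Theorem 5.2

We first count the subgroups of small index in a Sylow subgroup. Recall that $\lambda=p(j+1)\log n$, and note that $s_p\le2p\log n\le2\lambda$.

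**Lemma E.1.** *For an odd prime $p$, the group $P_p$ has at most $2^{3\lambda^3}$ subgroups of index at most $p^j$.*

*Proof.* Let $\mathrm{gen}(H)$ be the least number of generators of $H$. Consider a subgroup $L$ of a direct product $G_1\times\dots\times G_t$. Let $L_i$ be the projection to $G_i$ of those elements of $L$ that are trivial in all earlier coordinates. The $L_i$ are the factors of a normal series of $L$. Hence

$$\mathrm{gen}(L)\le\sum_i\mathrm{gen}(L_i),\qquad \Bigl[\prod_iG_i:L\Bigr]=\prod_i[G_i:L_i].\tag{3}$$

We claim that a subgroup $H$ of index $p^e$ in the tree group $W_h$ satisfies $\mathrm{gen}(H)\le h+eph^2$. We use induction on $h$.

If $e=0$, the $h$ rotations along one branch generate $H=W_h$. This includes the case $h=0$. Otherwise, let $L=H\cap W_{h-1}^p$. Then $H/L$ is cyclic, and $L$ has index at most $p^e$ in $W_{h-1}^p$. By (3) and induction,

$$\mathrm{gen}(H)\le1+p(h-1)+ep(h-1)^2\le ep\bigl(h+(h-1)^2\bigr)\le eph^2.$$

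This proves the claim.

The group $P_p\cong H_{p,0}$ is a product of $s_p$ tree groups of height at most $\log n$. Applying (3) again, a subgroup of index at most $p^j$ needs at most $s_p\log n+jp\log^2n\le3\lambda^2$ generators. It therefore has at most $p^{3\lambda^2}$ homomorphisms to $\mathbb Z_p$.

Maximal subgroups of a finite $p$-group are normal and of index $p$. So every subgroup of index at most $p^j$ is reached from $P_p$ in $j$ steps, each passing to the kernel of such a homomorphism, possibly the trivial one. There are thus at most $p^{3j\lambda^2}\le2^{3\lambda^3}$ of them. ∎

*Item (1).* Let a fair program of width at most $r$, where $r\ge1$, generate $\mu$. Let $n$ be large, and let $w\in T_{p,j}$. The choices that produce $w$ form a $P_p$-invariant set of size $\mu_n(w)|\Omega|$. Since $|\Omega|$ is a power of two, this size is not divisible by $p^{j+1}$.

The set therefore contains an orbit of size at most $p^j$. Equivalently, it contains a choice that is fixed by a subgroup $H\le P_p$ of index at most $p^j$. Lemma 3.2 gives $o_r(H)\le((r+3)\lambda)^r$.

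Different words use different choices. By Lemmas C.1 and E.1,

$$|T_{p,j}|\le2^{3\lambda^3+C((r+3)\lambda)^r}.$$

Since $\lambda\ge3$, the exponent is at most $\lambda^c$ for a constant $c$.

*Item (2).* Let the coding have length at most $\lambda^c$. Choose $k$ so that the precision is $o(n^k)$, and choose $r\ge\max\{2k,3c+1\}$. For $j<v_p$, Lemma 4.3(3) gives

$$\lambda^c\le\max\{p,j+1,\log n\}^{3c}\le o_r(H_{p,j}).$$

Proposition 4.5 applies. ∎

### Proof of Corollary 5.3

The distribution is tractable. Its probabilities have polynomially many bits, and the words preceding $w$ form a disjoint union of at most $n$ sets given by prefixes.

*(1) ⇒ (2).* Suppose that an odd prime $p$ does not divide the numerator of $\theta_n(1-\theta_n)$. Then $T_{p,0}=\{0,1\}^n$. Theorem 5.2(1) gives $n\le(p\log n)^c$, and so $p>n^{1/(2c)}$ for large $n$.

*(2) ⇒ (1).* If $p\le n^\varepsilon$, then $p$ divides the numerator of $\theta_n$ or of $1-\theta_n$. Accordingly, every word in $T_{p,j}$ has at most $j$ ones, or every such word has at most $j$ zeros. Encode a word by these positions, using at most $j\lceil\log n\rceil\le\lambda$ bits.

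If $p>n^\varepsilon$, use the identity coding, whose length is $n\le\lambda^{1/\varepsilon}$. The distribution is effectively thin, and Theorem 5.2(2) applies. ∎

### Proof of Proposition 5.4

Assume that every fair program on ordered sets is matched, and let $L\in\mathrm{Mod_3E}$. Identify a non-empty input $x$ with the integer $n$ whose binary expansion is $1x$. By padding computation paths with zeros, we obtain a constant $k$ and a polynomial-time test on strings of length $n^k$ with the following property: the number $f(n)$ of accepted strings is not divisible by three exactly when $x\in L$.

On an ordered set, a fair program can draw such a string, run the test with stratified rules, and enforce acceptance by a constraint. It has a stable model with probability $f(n)/2^{n^k}$.

Let $\Pi$ be a fair program of width at most $r$, where $r\ge1$, that has this probability on $D_n$ for all large $n$. The number of $\omega\in\Omega$ with $M(\omega)\ne\emptyset$ is $f(n)|\Omega|/2^{n^k}$. This number is divisible by three exactly when $f(n)$ is. Modulo three, it equals the number of such $\omega$ that are fixed by $H_{3,0}$.

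By Lemmas 3.2 and C.1, there are $2^{O(\log^r n)}=2^{|x|^{O(1)}}$ fixed choices. They can be listed within the same time bound by computing the orbits of the rotations on $S$. For each of them, testing $M(\omega)\ne\emptyset$ is an NP query about a ground program of size polynomial in $n$. The finitely many remaining inputs are handled by a table. Hence $L\in\mathrm{EXP^{NP}}$. ∎
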